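# Polylogarithmic approximation of min–max regret arborescence and related matroid intersection problems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies min–max regret problems when the number $k$ of scenarios is part of the input. We consider problems whose feasible solutions are the common bases of two matroids on $n$ elements. We assume that their polytope is defined by equations and by polynomially separable 0–1 covering or packing inequalities with right-hand sides at most $\beta$. For every such problem, we give a deterministic polynomial-time $O(\beta\log^{13}(nk))$-approximation algorithm for the min–max regret version. This yields polylogarithmic ratios for min–max regret arborescence, dijoin and strongly connected orientation, for which the previous ratios were linear in $k$. The class also contains shortest path, spanning tree and assignment, so known hardness results exclude a ratio $\log^{1-\varepsilon}k$ unless NP has quasi-polynomial-time algorithms. For a constant number of scenarios, we give a fully polynomial-time approximation scheme for min–max regret arborescence.

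*Keywords:* Min–max regret; Approximation; Matroid intersection; Arborescence; Dijoin; Orientation

## 1. Introduction

When the costs of a combinatorial optimization problem are uncertain, they can be described by a list of $k$ *scenarios*. The min–max criterion evaluates a solution by its largest cost. The min–max regret criterion evaluates it by its largest excess over the optimum of a scenario [15]. Regret is the more delicate quantity to approximate, because it can be arbitrarily small compared with the costs.

Aissi, Bazgan and Vanderpooten [1] initiated the study of the approximability of these problems. For constant $k$, they gave fully polynomial-time approximation schemes (fptas) for min–max regret shortest path and spanning tree. For non-constant $k$, they gave only lower bounds. Kasperski and Zieliński [12,13] raised these bounds to $\log^{1-\varepsilon}k$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$.

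Later algorithms mostly concern the min–max criterion. Min–max spanning tree is approximable within $O(\log k/\log\log k)$ [8]. Min–max shortest path is approximable within $O(\sqrt{n\log k/\log\log k})$ in polynomial time [14], and within $O(\log n\log k)$ in quasi-polynomial time [16]. For paths, these results extend to regret by using reduced costs. For trees, the reduction from regret to min–max in [1, Theorem 3] creates negative costs, to which the rounding arguments do not apply. For min–max regret spanning tree and arborescence, the best published ratios that we know are linear in $k$. They come from averaging scenarios [2,6].

In this paper we obtain a polylogarithmic ratio, in polynomial time, for matroid intersection problems whose polytopes have 0–1 inequalities with small right-hand sides (Theorem 2). The consequences are summarized in Table 1.

**Table 1.** Polynomial-time ratios for min–max regret versions, with a non-constant number of scenarios

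| Problem | Previous | This paper |
|---|---|---|
| Arborescence | $O(k)$ | $O(\log^{13}(nk))$ |
| Dijoin | $O(k)$ | $O(\log^{13}(nk))$ |
| $p$ arc-disjoint arborescences | $O(k)$ | $O(p\log^{13}(nk))$ |
| $p$-arc-connected orientation | $O(k)$ | $O(p\log^{13}(nk))$ |

By duality, a regret is a weighted sum of slacks of inequalities. The total weight can be much larger than the optimum, so bounding every slack is not enough: nearly all the inequalities must hold with equality. We start from one optimal solution per scenario and merge these solutions in pairs, separately in each matroid, paying whenever an equality is given up. A last merge reconciles the two matroids and also bounds the slacks of the abandoned inequalities.

Section 2 introduces the class of problems and the decomposition of the regret. Section 3 gives a short application to a constant number of scenarios. Section 4 contains the main result.

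## 2. Preliminaries

### 2.1. Min–max regret versions

Let $M_1,M_2$ be matroids on a set $E$ of $n$ elements, with polynomial-time independence tests. Let $X\neq\emptyset$ be the set of their common bases. Each scenario $s\in S$, where $|S|=k$, is a vector $c^s\in\mathbb N^E$. We assume $n,k\ge2$. We write $\mathrm{val}(B,s)=\sum_{e\in B}c^s_e$ and $\mathrm{val}^*_s=\min_{B\in X}\mathrm{val}(B,s)$. The *regret* of $B$ under $s$ is $R(B,s)=\mathrm{val}(B,s)-\mathrm{val}^*_s$. The min–max regret version asks for a solution attaining
$$\mathrm{opt}=\min_{B\in X}\max_{s\in S}R(B,s).$$

Instances with $\mathrm{opt}=0$ are solvable in polynomial time [1, Theorem 2], so we assume $\mathrm{opt}\ge1$. We may also assume that opt is known within a factor 2, by trying all relevant powers of 2 and keeping the best solution found.

### 2.2. Matroids

We use the following classical facts (see [17, Chapters 39–41], and [9] for the last one).

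**(F1)** For two bases $B,B'$ of a matroid, there is a bijection $\pi:B\setminus B'\to B'\setminus B$ such that every $B-e+\pi(e)$ is a base.

**(F2)** Let $B$ be a base and $|B'|=|B|$. Join $e\in B\setminus B'$ to $f\in B'\setminus B$ when $B-e+f$ is a base. If this bipartite graph has a unique perfect matching, then $B'$ is a base.

**(F3)** The minimum weight bases of a matroid are the bases of a matroid.

**(F4)** For $a\in\mathbb Z^E$, one can compute in polynomial time $a^1,a^2\in\mathbb Z^E$ with $a=a^1+a^2$ and
$$\min_{B\in X}a(B)=\min_{B\text{ base of }M_1}a^1(B)+\min_{B\text{ base of }M_2}a^2(B).$$

### 2.3. Regrets and slacks

Let $\beta\le n$ be a positive integer. A *$\beta$-description* of $X$ is a linear system that defines the convex hull of the incidence vectors of $X$, can be separated in polynomial time, and consists of

- equations;
- *covering* inequalities $x(A)\ge b$, with $A\subseteq E$ and $b\in\{0,\dots,\beta\}$;
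- *packing* inequalities $x(A)\le b$, with $A\subseteq E$ and $b\in\{0,\dots,\beta\}$.

Non-negativity constraints are covering inequalities with $b=0$. The *slack* of inequality $i$ at $B\in X$ is the integer $\sigma_i(B)=\big||B\cap A_i|-b_i\big|$.

For example, the spanning arborescences of a digraph with a given root are the common bases of a graphic matroid and a partition matroid. By Edmonds' theorem [17, Chapter 52], they have a 1-description. It consists of the in-degree equations, $x\ge0$, and $x(\delta^-(U))\ge1$ for every non-empty vertex set $U$ avoiding the root.

**Lemma 1.** *Given a $\beta$-description, one can compute in polynomial time, for each $s\in S$, a set $J_s$ of at most $n$ inequalities and numbers $\bar y_i>0$ such that*
$$R(B,s)=\sum_{i\in J_s}\bar y_i\,\sigma_i(B)\qquad\text{for all }B\in X. \tag{1}$$

**Proof.** Minimize $c^s$ over the description. The ellipsoid method gives an optimal dual solution of polynomial support [11, Chapter 6]. Carathéodory's theorem reduces the number of inequalities in the support to at most $n$. The dual constraints express $c^s$ as a combination of the rows, and the same combination of the right-hand sides equals $\mathrm{val}^*_s$. Subtracting gives (1). □

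We regard the sets $J_s$ as disjoint, by repeating inequalities if necessary. By (1), an optimal solution for scenario $s$ has slack zero on all of $J_s$.

## 3. Constant number of scenarios

Lemma 1 allows us to round the dual values instead of the costs.

**Theorem 1.** *For a constant number of scenarios,* Min–Max Regret Arborescence *has an fptas.*

**Proof.** Let $0<\varepsilon\le1$, $\mathrm{opt}\le\zeta\le2\,\mathrm{opt}$ and $\delta=\varepsilon\zeta/(2n^2)$. In (1), replace $\bar y_i$ by $\delta\lfloor\min\{\bar y_i,2\zeta\}/\delta\rfloor$, and call the result $R'(B,s)$. Up to an additive constant, $R'(B,s)/\delta$ is a linear function of $B$ with integer coefficients between $0$ and $4n^3/\varepsilon$.

An arborescence of prescribed cost can be found in pseudo-polynomial time [5]. Encode the $k$ functions as the digits of one cost, and try all value vectors. This gives, in time polynomial in the input size and $1/\varepsilon$, a solution $B$ minimizing $\max_sR'(B,s)$.

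We have $R'(B,s)\le\mathrm{opt}\le\zeta$, so every inequality with $\bar y_i>2\zeta$ has slack zero at $B$. Hence $R(B,s)\le R'(B,s)+n^2\delta\le(1+\varepsilon)\mathrm{opt}$. □

## 4. Non-constant number of scenarios

**Theorem 2.** *If the common bases of two matroids have a $\beta$-description, then the min–max regret version has a deterministic polynomial-time $O(\beta\log^{13}(nk))$-approximation algorithm.*

We first construct a subroutine for choosing augmenting paths (Section 4.1). We then use it to merge two bases (Section 4.2) and prove the theorem (Section 4.3). Applications follow in Section 4.4.

### 4.1. Paths of small exponential cost

Consider a digraph with at most $\nu$ vertices, where $\nu\ge4$, with an origin, a destination and rational arc costs $c^s_e\ge0$ for $s\in S$. An origin–destination path $P$ is *light* if $c^s(P)\le1/2$ for all $s$.

**Lemma 2.** *There is an integer $\alpha=O(\log^4\nu)$, depending only on $\nu$ and at least $6\log_2\nu$, such that the following holds with $t=1/\alpha$. Suppose that a light path exists. Given positive rational weights $w_s$, one can compute in polynomial time a simple origin–destination path $Q$, with all arc costs at most $1/2$, such that for every light path $P$*
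$$\sum_s w_s\prod_{e\in Q}(1+tc_e^s)\le\sum_s w_s\Big(1+2t\big(c^s(P)+1/\nu\big)\Big). \tag{2}$$

Exponential weights are classical in routing [3], and recursion on subpaths gives quasi-polynomial algorithms in [7,16]. To obtain polynomial time, we let large recursive calls cut smaller ones short, in the spirit of sparse covers [4].

**Proof.** Normalize $\sum_sw_s=1$. Let $m=\lceil\log_2\nu\rceil$, $D=\lceil\log_m\nu\rceil$ and $T=m^D$, so that $\nu\le T\le m\nu$. Delete the arcs having a cost above $1/2$, and add a loop of cost zero at the destination. Expand the digraph into layers $0,\dots,T$, and add $1/(\nu T)$ to every arc cost. A light path becomes a path through all the layers, with cost at most 1 in each scenario.

Let $\rho=O(\log\nu)$ be the least integer with $2^{\rho-1}>\nu(T+1)$, and set $\alpha=6m\rho(\rho+2)D$.

For a path $Q$ starting at the origin in layer 0, define
$$w_s(Q)=w_s\prod_{e\in Q}(1+tc^s_e),\qquad\Phi(Q)=\sum_sw_s(Q).$$
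If $Q$ extends $U$, put $g_U(Q)=\Phi(Q)-\Phi(U)$. When $\Phi(Q)\le2$, this number is zero or lies in $[t/(\nu T),1]$. The *magnitude* of a positive number $g$ is $\lfloor\log_{1+t}g\rfloor$, and zero has a magnitude of its own. Thus only $C=O(\alpha\log\nu)$ magnitudes occur.

*The procedure.* A *call of order $j$* receives

- a block of $m^j+1$ consecutive layers;
- a path $U$;
- a set of extensions of $U$ ending in the block, called its *seeds*;
- a rule that declares some extensions of $U$ *stopped*.

The initial call has order $D$. Its path $U$ and its only seed are the trivial path, and it stops the paths with $\Phi>2$.

A call of order 0 forms all one-arc extensions of its unstopped seeds in the first layer of its block. It *reports* the unstopped extensions, one at a time. A report also counts as a report of every enclosing call.

A call of order $j\ge1$ divides its block into $m$ sub-blocks, consecutive ones sharing a layer, and treats them in order. On reaching a sub-block, it considers its unstopped seeds and earlier reports that end in this sub-block, but not in its last layer. Among these it keeps one path $Y$ for each pair (end vertex, magnitude of $g_U(Y)$). We call the paths kept *anchors*.

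The *type* of an extension $Q$ of an anchor $Y$ consists of the end vertex of $Q$ and the magnitudes of $g_U(Y)$ and $g_Y(Q)$. Types receive *marks*, each of which has a rank. There are no marks when the sub-block is reached.

The anchors are treated one after another. For an anchor $Y$, start with the seed set $\{Y\}$ and do the following for $r=0,1,\dots$

1. Make a call of order $j-1$ on the sub-block, with path $Y$ and the current seed set. We say that this subcall has *rank* $r$. It stops a path if the calling rule stops it, or if its type has a mark of rank greater than $r$.
2. As soon as the subcall has reported paths with $2^r$ different end vertices, abort it. Choose one report for each of these vertices, add it to the seed set of $Y$, and give its type a mark of rank $r+1$. Then go on to rank $r+1$.
3. If the subcall ends without being aborted, go on to the next anchor. We call $r$ the *final rank* of $Y$.

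If one report aborts several nested calls, the outermost abort applies. A subcall of rank $\rho-1$ cannot reach its limit, so all ranks are less than $\rho$. The stopping rule of a call does not change while that call runs.

*Running time.* Define the *size* of a call as its number of seeds plus the number of different end vertices of its reports. Consider a call of size $W$ and positive order, whether aborted or not. It has at most $WC$ anchors. A subcall of rank $r$ has at most $2^r$ seeds, and hence size at most $2^{r+1}$.

An abort at rank $r$ marks $2^r$ types that had no mark of rank greater than $r$. Reports from different sub-blocks have different end vertices, so at most $WC^2$ types are involved in total. Hence there are at most $WC^2/2^r$ subcalls of rank $r+1$. The sizes of all subcalls therefore sum to at most $4\rho C^2W$.

Since $4\rho C^2=(\log\nu)^{O(1)}$ and $D=O(\log\nu/\log\log\nu)$, the total size of all calls is $\nu^{O(1)}$. The running time is thus polynomial.

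*Quality.* Fix the expansion $P=(v_0,\dots,v_T)$ of a light path, and let
$$p_U(i,i')=t\sum_sw_s(U)\,c^s(P[v_i,v_{i'}]).$$
If $Y$ extends $U$, then $w_s(Y)\ge w_s(U)$ for all $s$. Since $c^s(P)\le1$, we get
$$p_Y(i,i')\le p_U(i,i')+t\,g_U(Y). \tag{3}$$
Put $\mu=e^{3m\rho t}$ and $\gamma_j=\mu^{(\rho+2)j}$, so that $\gamma_j\le\gamma_D=e^{1/2}<2$. We prove the following claim by induction on $j$.

*Claim. In a completed call of order $j$, let $Q$ be a seed ending at $v_i$. Then some extension $Q^+$ of $U$, ending at a vertex $v_{i'}$ of the block with $i'\ge i$, satisfies*
$$g_U(Q^+)\le\mu\,g_U(Q)+\gamma_j\,p_U(i,i'). \tag{4}$$
*Moreover, either $Q^+$ is stopped, or it is a seed or report ending in the last layer of the block.*

If $Q$ is stopped or ends in the last layer, take $Q^+=Q$. Otherwise, for $j=0$, append the next arc of $P$ to $Q$ and use (3).

For $j\ge1$, we follow $P$ through the sub-blocks, starting with $Q$ as the current path. Suppose that the current path is an unstopped seed or earlier report, that it ends on $P$ before the last layer of the present sub-block, and that its $g_U$-value is $g_0$. Some anchor $Y$ has the same end vertex and satisfies $g_U(Y)\le(1+t)g_0$. Apply the induction hypothesis to the seed $Y$ in the completed subcall of $Y$. There are three cases for the resulting path.

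- It is stopped by the calling rule. We take it as $Q^+$.
- It is unstopped and ends in the last layer of the sub-block. It is then a report of the present call, and becomes the current path. If this sub-block is the last one, we take it as $Q^+$.
- It is stopped only by a mark. That mark comes from a path $Q'$ of the same type, which extends an anchor $Y'$. The final rank of $Y'$ exceeds that of $Y$, and $Q'$ is a seed of the completed subcall of $Y'$. We apply the induction hypothesis to $Q'$ in that subcall, and repeat.

Since final ranks increase, we use at most $\rho$ subcalls in this sub-block. For the path under consideration and its anchor, write $o$ for the $g_U$-value of the anchor and $q$ for the increase of $\Phi$ after the anchor. Initially $q=0$.

A change of anchor multiplies each of $o$ and $q$ by at most $1+t$. Hence $o\le(1+t)^\rho g_0$ throughout. By (3) and (4), a subcall replaces $q$ by at most $\mu q+\gamma_{j-1}(p'+to)$, where $p'$ is the $p_U$-value of the part of $P$ that it traverses.

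Let $p$ be the sum of these values $p'$. We have $(1+t)^\rho\le\mu$ and $\mu^{\rho+1}\gamma_{j-1}\le2$. So the last path obtained in the sub-block has $g_U$-value
$$o+q\le(1+t)^\rho g_0+\mu^{\rho+1}\gamma_{j-1}\big(p+\rho t(1+t)^\rho g_0\big)\le e^{3\rho t}g_0+\mu^{\rho+1}\gamma_{j-1}\,p .$$
Applying this bound in at most $m$ sub-blocks gives (4), and proves the claim.

For the initial call, the claim gives $\Phi(Q^+)\le1+2t\sum_sw_sc^s(P)\le2$. Thus $Q^+$ is not stopped, and it is a report ending at $v_T$. Among the reports ending at $v_T$, choose one with minimum $\Phi$. Project it to the original digraph and delete its cycles. The resulting path satisfies (2). □

### 4.2. Merging two bases

In this section, $N_1$ and $N_2$ are arbitrary matroids on $E$ with a common base $B^*$, which is unknown to the algorithm.

A *test* $i$ consists of a price $y_i>0$ and two vectors $a_i^1,a_i^2\in\mathbb Z^E$. For a base $B$ of $N_\ell$, let $\sigma_i^\ell(B)$ be the excess of $a_i^\ell(B)$ over its minimum on the bases of $N_\ell$. For a common base, put $\sigma_i=\sigma_i^1+\sigma_i^2$. The tests are partitioned into sets $J_s$, $s\in S$, and we assume
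$$\sum_{i\in J_s}y_i\,\sigma_i(B^*)\le\tfrac14\qquad\text{for all }s. \tag{5}$$

We are given a base $B_1$ of $N_1$ and a base $B_2$ of $N_2$. Test $i$ is initially *closed* if $\sigma_i^1(B_1)=\sigma_i^2(B_2)=0$, and *open* otherwise. We construct a common base while opening only tests of small total price.

Add to $N_\ell$ a set $Z_\ell$ of new parallel copies of the elements of $B_\ell$, with the same values $a_i^\ell$. Start with $I=\emptyset$. The sets $Z_\ell$ will shrink, and we maintain the following invariant.

(∗) *The set $I$ is contained in $E$. For $\ell=1,2$, the set $I\cup Z_\ell$ is a base of the enlarged matroid $N_\ell$, and $\sigma_i^\ell(I\cup Z_\ell)=0$ for every closed test $i$.*

Let $d=|Z_1|=|Z_2|$. The *exchange digraph* has vertex set $E\cup Z_1\cup Z_2$. For $f\in E\setminus I$, it has

- an arc $(e,f)$ if $e\in I\cup Z_1$ and $(I\cup Z_1)-e+f$ is a base of $N_1$;
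- an arc $(f,e)$ if $e\in I\cup Z_2$ and $(I\cup Z_2)-e+f$ is a base of $N_2$.

For a closed test $i$, an arc arising from $N_\ell$ has length $\kappa_i=a_i^\ell(f)-a_i^\ell(e)$. By (∗), this is a non-negative integer.

**Lemma 3.** *Assume (∗).*

*(a) There are $d$ vertex-disjoint paths $P_1,\dots,P_d$ from $Z_1$ to $Z_2$, whose vertices in $E\setminus I$ belong to $B^*$, such that $\sum_j\kappa_i(P_j)\le\sigma_i(B^*)$ for every closed test $i$.*

*(b) Let $Q$ be a path from $z\in Z_1$ to $z'\in Z_2$. Open all closed tests with $\kappa_i(Q)>0$. Let $Q'$ be a $z$–$z'$ path with the fewest arcs among those that use only vertices of $Q$ and have length zero for all tests still closed. Then (∗) is preserved when $I$ is replaced by $I\,\triangle\,(V(Q')\cap E)$ and $z,z'$ are deleted.*

**Proof.** (a) By (F1), there is a perfect matching of arcs from $(I\cup Z_1)\setminus B^*$ to $B^*\setminus I$, and another from $B^*\setminus I$ to $(I\cup Z_2)\setminus B^*$. Their total $\kappa_i$-length is $\sigma^1_i(B^*)+\sigma_i^2(B^*)$. Their union consists of $d$ disjoint paths from $Z_1$ to $Z_2$ and of cycles. The cycles have non-negative length and can be discarded.

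(b) The base $I\cup Z_\ell$ simultaneously minimizes all $a_i^\ell$ with $i$ still closed. The bases with this property are therefore those that minimize the sum of these vectors. By (F3), they define a matroid $N'_\ell$. The exchange arcs of $N_1'$ and $N_2'$ are exactly the arcs of length zero for all closed tests.

The path $Q'$ exists because $Q$ is a candidate, and it has no forward chord among these arcs. So its arcs arising from $N'_\ell$ form the unique perfect matching between the elements exchanged in $N_\ell'$. By (F2), the new set $I\cup Z_\ell$ is a base of $N'_\ell$. □

We now define procedure Merge. It maintains a *load* $u_s$, initially 0, and a weight $w_s$, initially 1. At each iteration, the cost in scenario $s$ of a path $Q$ from $Z_1$ to $Z_2$ is
$$\sum_{i\in J_s\text{ closed}}y_i\,\kappa_i(Q)+\xi_s(Q). \tag{6}$$
Here $\xi_s(Q)$ is an optional *surcharge*. It is a sum of non-negative arc costs and of a non-negative term depending on the two ends of $Q$, all computable in time polynomial in the input size.

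To express (6) by arc costs, take one copy of the exchange digraph for each $z\in Z_1$. Join an origin to $z$ in this copy. Join each $z'\in Z_2$ of the copy to a destination, by an arc carrying the term for $(z,z')$. The resulting digraph has at most $\nu=3n^2+2$ vertices.

While $d>0$, Merge does the following.

1. Compute a path $Q$ by Lemma 2, with the weights $w_s$.
2. For each $s$, add the cost of $Q$ to $u_s$, and multiply $w_s$ by the product in (2).
3. Apply Lemma 3(b), which decreases $d$ by one.

It then returns $I$. If Lemma 2 produces no path, Merge gives up. Put
$$\lambda=2\alpha(1+\lceil\log_2 k\rceil)=O(\log^4n\,\log k).$$

**Lemma 4.** *Assume (5). Suppose that, at every iteration starting with all loads at most $\lambda$, the paths of Lemma 3(a) satisfy $\sum_j\xi_s(P_j)\le1/4$ for all $s$. Then Merge returns in polynomial time a common base $B$ with $\sigma_i(B)=0$ for all tests still closed. All loads remain at most $\lambda$. At any time, the tests of $J_s$ opened by Merge have total price at most $u_s$.*

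**Proof.** Consider an iteration starting with all loads at most $\lambda$. By (5), Lemma 3(a) and the hypothesis, the costs of $P_1,\dots,P_d$ sum to at most $1/2$ in each scenario. Hence all these paths are light, and one of them has weighted cost at most $\frac1{2d}\sum_sw_s$. By Lemma 2, the iteration multiplies $\sum_sw_s$ by at most
$$1+2t\Big(\frac1{2d}+\frac1\nu\Big)\le1+\frac{3t}d .$$

The values of $d$ are distinct and at most $n$. By induction, after this iteration we have $\sum_sw_s\le k\,e^{3t(1+\ln n)}\le ek$. Since $1+x\ge e^{x/2}$ on $[0,1]$, we also have $w_s\ge e^{tu_s/2}$. Thus the loads are still at most $\lambda$.

A test is opened only when $\kappa_i(Q)\ge1$, so its price is included in (6). When $d=0$, invariant (∗) gives the assertions on $B=I$. □

### 4.3. Proof of Theorem 2

Let $B^*$ be an optimal solution, and let $4\,\mathrm{opt}\le\zeta\le8\,\mathrm{opt}$. Set
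$$L=\lambda\,(2\lceil\log_2k\rceil+1)=O(\log^4n\,\log^2k).$$
Give each inequality $i$ of Lemma 1 the price $y_i=\min\{\bar y_i/\zeta,\,L+1\}$.

Let $a_i$ be the incidence vector of $A_i$ if $i$ is a covering inequality, and its negative if $i$ is a packing inequality. Split $a_i=a_i^1+a_i^2$ by (F4). Since inequality $i$ is tight at some common base, its slack equals $\sigma_i^1+\sigma_i^2$ on $X$. The inequalities thus become tests for $(M_1,M_2)$, and these tests satisfy (5).

*Step 1: each matroid separately.* Fix $\ell\in\{1,2\}$. We compute a base $B_\ell$ of $M_\ell$ such that, for every $s$,
$$\sum_{i\in J_s:\ \sigma_i^\ell(B_\ell)>0}y_i\le\lambda\lceil\log_2k\rceil. \tag{7}$$

Place the scenarios at the leaves of a binary tree of depth $\lceil\log_2k\rceil$. At leaf $s$, take an optimal solution for scenario $s$. It has $\sigma_i^\ell=0$ for all $i\in J_s$.

At an internal node, merge the bases of the two children, with $N_1=N_2=M_\ell$ and no surcharge. Use the tests $(a_i^\ell,0)$ for the scenarios below the first child, and $(0,a_i^\ell)$ for those below the second. Condition (5) holds because $\sigma_i^\ell(B^*)\le\sigma_i(B^*)$. By Lemma 4, each merge above leaf $s$ adds at most $\lambda$ to the price of the tests of $J_s$ with $\sigma_i^\ell>0$. This proves (7).

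*Step 2: the last merge.* We now merge $B_1$ and $B_2$, with $N_\ell=M_\ell$ and the tests $(a_i^1,a_i^2)$. By (7), the open tests of each scenario have total price at most $L$ as long as the loads are at most $\lambda$. An open packing inequality has slack at most $\beta$. We use the surcharge to control the covering inequalities.

For a covering inequality $i$, let $n_i=|I\cap A_i|$. For a simple path $Q$ from $z$ to $z'$, let $\mathrm{in}_i(Q)$ and $\mathrm{out}_i(Q)$ be its numbers of vertices in $A_i\setminus I$ and in $A_i\cap I$. Put $\Delta_i(Q)=a_i^1(z)+a_i^2(z')$. If $i$ is closed, summing the arc lengths along $Q$ gives
$$\mathrm{in}_i(Q)-\mathrm{out}_i(Q)=\kappa_i(Q)+\Delta_i(Q). \tag{8}$$
So, while $i$ stays closed, the change of $n_i$ depends only on the ends of the augmenting path.

Let $\Lambda=24\beta L$ and $H=\Lambda\lceil\log_2(n(L+1))\rceil$. For integers $x\ge0$, define the increasing function
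$$\varphi(x)=\begin{cases}(1+1/\Lambda)^{x-H}&\text{if }x\le H,\\[2pt] 1+(x-H)/\Lambda&\text{if }x\ge H.\end{cases}$$
It satisfies
$$\varphi(0)\le\frac1{n(L+1)},\qquad\varphi(x+1)-\varphi(x)\le\frac{\min\{\varphi(x),1\}}\Lambda,\qquad x\le H+\Lambda\varphi(x). \tag{9}$$

Each covering inequality has a *height* $h_i$, initially 0. For closed $i$, put $h_i(Q)=\max\{h_i,\ n_i+\Delta_i(Q)\}$. The surcharge is
$$\xi_s(Q)=\frac1\Lambda\sum_{i\text{ open}}y_i\,\mathrm{in}_i(Q)+\sum_{i\text{ closed}}y_i\big(\varphi(h_i(Q))-\varphi(h_i)\big), \tag{10}$$
where both sums run over the covering inequalities of $J_s$. The first sum is a sum of arc costs, and the second depends only on the ends of $Q$.

When Merge selects $Q$, we replace $h_i$ by $h_i(Q)$ for every $i$ that was closed at the start of the iteration. Applying (8) to the path $Q'$ of Lemma 3(b) shows that $n_i\le h_i$ as long as $i$ is closed. Every increase of $y_i\varphi(h_i)$ is included in the load. By the first bound in (9), we therefore have
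$$\sum_{i\in J_s\text{ covering}}y_i\,\varphi(h_i)\le1+u_s. \tag{11}$$

*Step 3: the hypothesis of Lemma 4.* Assume that all loads are at most $\lambda$, and write $\sigma_i^*=\sigma_i(B^*)$. For a covering inequality $i$, the paths of Lemma 3(a) satisfy
$$\sum_j\mathrm{in}_i(P_j)\le|B^*\cap A_i|\le\beta+\sigma_i^*.$$
Summed over these paths, the first part of (10) is thus at most $(\beta L+\frac14)/\Lambda$.

Now let $i$ be closed. By (8), $\Delta_i(P_j)\le\mathrm{in}_i(P_j)$, so $h_i(P_j)\le h_i+\mathrm{in}_i(P_j)$. We bound $\sum_j\big(\varphi(h_i(P_j))-\varphi(h_i)\big)$ using (9).

- If $\sigma_i^*\ge1$, the sum is at most $(\beta+\sigma_i^*)/\Lambda\le2\beta\sigma_i^*/\Lambda$.
- If $\sigma_i^*=0$, the sum is at most $2\beta\varphi(h_i)/\Lambda$, because $(1+1/\Lambda)^x-1\le2x/\Lambda$ for $0\le x\le\Lambda$.

With (5), (11) and $1\le\lambda\le L$, we obtain
$$\sum_j\xi_s(P_j)\le\frac{\beta L+\frac14+2\beta(\frac14+1+\lambda)}\Lambda\le\frac{6\beta L}\Lambda=\frac14 .$$
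Hence Lemma 4 applies, and Merge returns a common base $B$ with all loads at most $\lambda$.

*Step 4: the regret of $B$.* Fix $s$. Closed inequalities have slack zero at $B$. The open inequalities of $J_s$ have total price at most $L$. In particular none of them has price $L+1$, so $\bar y_i=\zeta y_i$ for each of them.

Suppose that a covering inequality $i$ is opened by a path $Q$. By (8) and $\mathrm{out}_i(Q)\le n_i$, the new value of $n_i$ is at most
$$n_i+\mathrm{in}_i(Q)\le n_i+\big(n_i+\Delta_i(Q)\big)+\kappa_i(Q)\le2h_i(Q)+\kappa_i(Q).$$
An inequality that is open from the start has $n_i=h_i=0$ at that time. Once $i$ is open, $h_i$ is fixed, and each later path $Q$ increases $n_i$ by at most $\mathrm{in}_i(Q)$.

The terms $\kappa_i(Q)$ and $\mathrm{in}_i(Q)$ just counted enter the load with coefficients $y_i$ and $y_i/\Lambda$, respectively. Summing over the open covering inequalities of $J_s$, and using (9) and (11), we get
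$$\sum_iy_i\,|B\cap A_i|\le2\sum_iy_ih_i+\Lambda\lambda\le2HL+2\Lambda(1+\lambda)+\Lambda\lambda .$$

The slack of a covering inequality is at most $|B\cap A_i|$, and the open packing inequalities contribute at most $\beta L$. By (1),
$$R(B,s)\le\zeta\big(\beta L+2HL+2\Lambda(1+\lambda)+\Lambda\lambda\big)=O\big(\beta L^2\log(nL)\big)\,\mathrm{opt}.$$
This is $O(\beta\log^{13}(nk))\,\mathrm{opt}$. The algorithm performs $2k-1$ merges, so it runs in polynomial time. □

### 4.4. Applications

**Corollary 1.** *With a non-constant number of scenarios, the min–max regret versions of arborescence, spanning tree, shortest path and assignment are approximable within $O(\log^{13}(nk))$ in polynomial time.*

**Proof.** Arborescences have the 1-description given in Section 2.3. Assignments are the common bases of two partition matroids, and are described by equations and $x\ge0$.

For spanning trees, choose a root and replace each edge by two opposite arcs with the same costs. For shortest paths, take the origin as root and add arcs of cost zero from the destination to all other non-root vertices. Every path then extends to an arborescence of the same cost, and every arborescence contains an original path that costs no more in any scenario. Both reductions preserve the optimum of each scenario and the min–max regret. □

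By these reductions and [12,13], Min–Max Regret Arborescence is not approximable within $\log^{1-\varepsilon}k$, for any $\varepsilon>0$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$.

A *dijoin* of a weakly connected digraph is a set of arcs meeting every directed cut. In an *orientation* problem, each scenario gives a cost to each of the two directions of every edge.

**Corollary 2.** *With a non-constant number of scenarios,* Min–Max Regret Dijoin *is approximable within $O(\log^{13}(nk))$ in polynomial time. The min–max regret versions of finding $p$ arc-disjoint spanning arborescences with a given root, and of finding a $p$-arc-connected orientation, are approximable within $O(p\log^{13}(nk))$ in polynomial time.*

**Proof.** Unions of $p$ arc-disjoint spanning arborescences are the common bases of the $p$-fold union of a graphic matroid and of a partition matroid. Their polytope is defined by the in-degree equations, $0\le x\le1$, and $x(\delta^-(U))\ge p$ for all non-empty sets $U$ avoiding the root [17, Chapter 53].

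For the other two problems, take two elements $e,\bar e$ for each arc or edge. For dijoins they mean "chosen" and "not chosen", and for orientations they are the two directions. The feasible solutions are the common bases of the partition matroid on these pairs and of a matroid defined by a crossing submodular function, whose independence test is polynomial [10; 17, Chapters 49, 55 and 61]. Their polytopes are defined by $x\ge0$, the equations $x_e+x_{\bar e}=1$, and the following inequalities [17, Chapters 55 and 61]:

- for dijoins, $x(F)\ge1$ for every directed cut $F$;
- for orientations, $x(\delta^-(U))\ge p$ for every non-empty proper vertex subset $U$.

All three systems can be separated by minimum cut computations. Theorem 2 applies, with $\beta=1$ for dijoins and $\beta=p$ otherwise. □

The exponent 13 has not been optimized, and it is far from the lower bound. The bound on the right-hand sides is used only in the last merge. For two arbitrary matroids, $\beta$ can be as large as the rank, and Theorem 2 then does not give a polylogarithmic ratio. We leave this case open, as well as min–max regret perfect matching in non-bipartite graphs.

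## References

[1] H. Aissi, C. Bazgan, D. Vanderpooten, Approximation of min–max and min–max regret versions of some combinatorial optimization problems, European Journal of Operational Research 179 (2007) 281–290.

[2] H. Aissi, C. Bazgan, D. Vanderpooten, Min–max and min–max regret versions of combinatorial optimization problems: A survey, European Journal of Operational Research 197 (2009) 427–438.

[3] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, O. Waarts, On-line routing of virtual circuits with applications to load balancing and machine scheduling, Journal of the ACM 44 (1997) 486–504.

[4] B. Awerbuch, D. Peleg, Sparse partitions, in: Proceedings of FOCS 1990, pp. 503–513.

[5] F. Barahona, W.R. Pulleyblank, Exact arborescences, matchings and cycles, Discrete Applied Mathematics 16 (1987) 91–99.

[6] A. Chassein, M. Goerigk, On scenario aggregation to approximate robust optimization problems, arXiv:1611.09754, 2016.

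[7] C. Chekuri, M. Pál, A recursive greedy algorithm for walks in directed graphs, in: Proceedings of FOCS 2005, pp. 245–253.

[8] C. Chekuri, J. Vondrák, R. Zenklusen, Dependent randomized rounding via exchange properties of combinatorial structures, in: Proceedings of FOCS 2010, pp. 575–584.

[9] A. Frank, A weighted matroid intersection algorithm, Journal of Algorithms 2 (1981) 328–336.

[10] A. Frank, É. Tardos, Matroids from crossing families, in: Finite and Infinite Sets, North-Holland, 1984, pp. 295–304.

[11] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[12] A. Kasperski, P. Zieliński, On the approximability of minmax (regret) network optimization problems, Information Processing Letters 109 (2009) 262–266.

[13] A. Kasperski, P. Zieliński, On the approximability of robust spanning tree problems, Theoretical Computer Science 412 (2011) 365–374.

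[14] A. Kasperski, P. Zieliński, Approximating the shortest path problem with scenarios, arXiv:1806.08936, 2018.

[15] P. Kouvelis, G. Yu, Robust Discrete Optimization and its Applications, Kluwer Academic Publishers, 1997.

[16] S. Li, C. Xu, R. Zhang, Polylogarithmic approximations for robust s-t path, in: Proceedings of ICALP 2024.

[17] A. Schrijver, Combinatorial Optimization: Polyhedra and Efficiency, Springer, 2003.
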